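\documentclass[]{article}

\title{A Short Proof of the $1/M$ and $1/H_M$ Bounds\\ for Truthful Bilateral Trade with Fixed Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand\range[2]{\in\{#1,\dots,#2\}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\maketitle

\begin{abstract}
Segal-Halevi and Hassidim (2017) studied a buyer and a seller who may carry out one of $M$ trades at exogenously fixed prices. They proved that no truthful mechanism, even a randomized one, guarantees more than $1/M$ of the gain of the best mutually acceptable trade. For $M$ units of one good and submodular valuations, their bound is $1/H_M$, where $H_M=1+\frac12+\dots+\frac1M$. Both bounds are tight.

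We derive both bounds, with no additional assumption, from a single telescoping sum. The proof fixes one valuation of the seller and uses only $M+1$ incentive constraints, all of them the buyer's.
\end{abstract}

\section{Introduction}
Suppose that a buyer and a seller have private values for an item. By the theorem of \citet{ms83}, efficient trade between them is in general incompatible with truthfulness, voluntary participation and a balanced budget. One may try to escape this by letting an outside authority set the price, and asking only for the best trade that both agents accept at that price. With one item, it is then enough to ask each agent for his consent. With several items, the agents may also disagree about \emph{which} trade to make. This raises the question:
\begin{quote}
\emph{If $M$ trades are possible and their prices are fixed, what fraction of the gain of the best mutually acceptable trade can a truthful mechanism guarantee?}
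\end{quote}
This fraction is called the \emph{competitive ratio}. \citet{sh17} determined its best value for randomized mechanisms that are truthful in expectation:
\begin{enumerate}
\item It is $1/M$ for general valuations.
\item It is $1/H_M$, where $H_M=\sum_{j=1}^M 1/j$, when the trades are of $1,\dots,M$ units of one good and both agents have submodular valuations.
\end{enumerate}
The hard part of each statement is the upper bound. The original proof, which is the only one we know of, begins with a limiting argument that turns the guarantee on the total gain into a guarantee for each agent. It continues with two different inductions over families of buyer valuations, one for each bound. In each induction step, some trades are given a huge negative value, and the probability of selecting them is shown to be negligible.

We replace all of this with one short lemma. Let $s_1<\dots<s_M$ be the seller's gains from the trades, and let them be large. A buyer of type $k$ gains $1-s_i/s_k$ from trade $i$. He accepts trade $k$, so a mechanism with ratio $\alpha$ must give the seller about $\alpha s_k$ or more. Type $k+1$ can imitate type $k$, and must therefore gain about $\alpha(1-s_k/s_{k+1})$ more than type $k$ does. These increments add up, but the buyer's gain stays between $0$ and $1$. A steep geometric sequence $s$ now gives $1/M$, and an arithmetic one gives $1/H_M$. No per-agent guarantee is needed, and no probability has to be shown negligible.

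Several ingredients come from earlier work. The model, the matching mechanisms, the two seller valuations (up to scale) and the idea of a chain of buyer misreports are due to \citet{sh17}. Unrolling their submodular induction even produces the values $1-i/k$ for $i\le k$. What we add is to keep the affine formula for $i>k$ too, to use it for every increasing $s$, and to make $s$ large from the start. Consecutive types then differ by an exact multiple of $s$, which is why the other steps can be dropped. Summing the incentive constraints of adjacent types is the discrete form of the envelope argument of \citet{m81}. The sum that we obtain is also known: its reciprocal is the optimal competitive ratio for revenue with a finite list of prices \citep{bq09,em10}; see \citet[Definition~1]{mst21}. In related work, \citet{ggkls19} characterize the deterministic, truthful, ex-post individually-rational and strongly budget-balanced mechanisms for multi-unit bilateral trade. Our proofs do not invoke any of these results.

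Section~\ref{sec:model} sets up the notation. Section~\ref{sec:general} proves the lemma and the bound $1/M$, and Section~\ref{sec:submodular} deduces the bound $1/H_M$. Section~\ref{sec:bilateral} translates both into statements about markets.

\section{Model}
\label{sec:model}
We use the cooperation model of \citet{sh17}. A buyer and a seller face options $1,\dots,M$, which give them privately known utilities $b=(b_1,\dots,b_M)$ and $s=(s_1,\dots,s_M)$. They may also not cooperate; this is option $0$, with $b_0=s_0=0$. Each agent has a set of \emph{admissible} utility vectors, which is all of $\mathbb{R}^M$ unless we say otherwise.

Option $i$ is \emph{feasible} if $b_i\geq 0$ and $s_i\geq 0$. The benchmark is
\[
\OPT(b,s):=\max\{b_i+s_i \mid i \text{ is feasible}\}\;\geq\;0 .
\]
Two markets with quasi-linear agents fit this description.

\begin{example}
\label{exm:multiunit}
The seller owns $M$ identical units, priced at $p$ each, and option $i$ is the sale of $i$ units. If holding $j$ units is worth $\beta_j$ to the buyer and $\sigma_j$ to the seller, then $b_i=\beta_i-pi$ and $s_i=pi+\sigma_{M-i}-\sigma_M$.
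\end{example}

\begin{example}
\label{exm:unitdemand}
The seller owns a set $\mathbb{M}$ of $M$ distinct goods and has a valuation $\sigma$ on its subsets. The buyer takes at most one good, and good $i$ is worth $\beta_i$ to him. Option $i$ is the sale of good $i$ at price $p_i$. Here $b_i=\beta_i-p_i$ and $s_i=p_i+\sigma(\mathbb{M}\setminus\{i\})-\sigma(\mathbb{M})$.
\end{example}

A \emph{mechanism} $r$ maps each pair of admissible reports to a probability distribution on $\{0,\dots,M\}$. For such a distribution $q$ and a utility vector $v$, we write $q\cdot v:=\sum_{i=1}^M q_iv_i$ for the expected gain.

\begin{definition}
A mechanism $r$ is \emph{dominant-strategy incentive-compatible (DSIC)} if, for all admissible $b,b',s,s'$,
\[
r(b,s)\cdot b\;\geq\; r(b',s)\cdot b
\qquad\text{and}\qquad
r(b,s)\cdot s\;\geq\; r(b,s')\cdot s .
\]
For $\alpha>0$, it is \emph{$\alpha$-competitive} if, for all admissible $b,s$,
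\begin{equation}
\label{eq:comp}
r(b,s)\cdot(b+s)\;\geq\;\alpha\,\OPT(b,s).
\end{equation}
Its \emph{competitive ratio} is the largest such $\alpha$ (or $0$ if there is none).
\end{definition}
Individual rationality is not assumed: a mechanism may select infeasible options.

\section{General utilities}
\label{sec:general}
We first recall the mechanism of \citet{sh17} that attains $1/M$.

\begin{example}
\label{exm:ur}
Draw $i$ uniformly from $\{1,\dots,M\}$. Select option $i$ if both reported utilities for it are nonnegative, and option $0$ otherwise. A report only determines which options the agent vetoes, and the true report vetoes exactly those that harm him. So the mechanism is DSIC. Every feasible option $i\geq1$ is selected with probability $1/M$ and no infeasible option is selected, so the expected gain is at least $\OPT/M$.
\end{example}

\begin{theorem}[Segal-Halevi and Hassidim]
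\label{thm:general}
With $M$ options and general utilities, no DSIC mechanism has a competitive ratio above $1/M$.
\end{theorem}

Fix a seller vector $s$ with $0<s_1<\dots<s_M$, and use the conventions $s_{M+1}=\infty$ and $1/\infty=0$. Define buyer vectors $b^1,\dots,b^{M+1}$ by
\[
b^k_i:=1-\frac{s_i}{s_k}\qquad\text{for } i\range{1}{M}.
\]

\begin{lemma}
\label{lem:main}
Suppose $s$ is admissible for the seller, and $b^1,\dots,b^{M+1}$ and $-2s$ are admissible for the buyer. If $r$ is DSIC and $\alpha$-competitive, then
\[
\Big(\alpha-\frac1{s_1}\Big)\sum_{k=1}^M\Big(1-\frac{s_k}{s_{k+1}}\Big)\;\leq\;1 .
\]
\end{lemma}
\begin{proof}
Let $u_k:=r(b^k,s)\cdot b^k$ and $y_k:=r(b^k,s)\cdot s$ be the gains of the two agents. No entry of $b^k$ exceeds $1$, so $u_k\leq1$. Also $u_1\geq0$, because the buyer could report $-2s$: then every option $i\geq 1$ has a negative reported total, and \eqref{eq:comp} forces option $0$.

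Let $k\leq M$. Since $b^k_k=0$, option $k$ is feasible at $(b^k,s)$. Hence $u_k+y_k\geq\alpha s_k$, and so $y_k/s_k\geq\alpha-1/s_1$. A buyer whose vector is $b^{k+1}=b^k+(1/s_k-1/s_{k+1})\,s$ could report $b^k$, so
\begin{equation}
\label{eq:step}
u_{k+1}-u_k\;\geq\;\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\,y_k
\;\geq\;\Big(1-\frac{s_k}{s_{k+1}}\Big)\Big(\alpha-\frac1{s_1}\Big).
\end{equation}
Sum over $k=1,\dots,M$. The left-hand sides add up to $u_{M+1}-u_1\leq 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $s_i=L^i$ with $L>1$. Lemma~\ref{lem:main} gives
\[
\Big(\alpha-\frac1L\Big)\Big(M-\frac{M-1}{L}\Big)\;\leq\;1 .
\]
Letting $L\to\infty$ yields $\alpha\leq 1/M$.
\end{proof}

\begin{remark}
\label{rem:zero}
One might prefer to require \eqref{eq:comp} only when $\OPT>0$. This affects only the proof that $u_1\geq0$, where the reports $\lambda b^1$, $\lambda>0$, can replace $-2s$. Indeed, $\OPT(\lambda b^1,s)\geq s_1>0$, so the total gain at this profile is nonnegative, while the seller gains at most $s_M$. Thus $u_1\geq r(\lambda b^1,s)\cdot b^1\geq -s_M/\lambda$ for every $\lambda>0$. Since positive scaling preserves submodularity, Theorem~\ref{thm:general} and Theorem~\ref{thm:submodular} below both hold under either convention.
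\end{remark}

\section{Submodular utilities}
\label{sec:submodular}
We now admit, for both agents, only vectors of the following kind.

\begin{definition}
A vector $v$, with $v_0=0$, is \emph{submodular} if its increments $v_i-v_{i-1}$ are weakly decreasing in $i\range{1}{M}$.
\end{definition}

Here \citet{sh17} obtain a better ratio by changing the lottery.

\begin{example}
\label{exm:dr}
Proceed as in Example~\ref{exm:ur}, but draw $i$ with probability $1/(iH_M)$. This mechanism is DSIC for the same reason. Suppose $\OPT>0$, and let $k$ be an optimal feasible option. For $i\leq k$, submodularity gives $b_i\geq\frac ik b_k\geq0$ and $s_i\geq\frac ik s_k\geq0$. So option $i$ is feasible and has total utility at least $\frac ik\OPT$. The expected gain is therefore at least
\[
\sum_{i=1}^k\frac1{iH_M}\cdot\frac ik\,\OPT=\frac{\OPT}{H_M}.
\]
\end{example}

\begin{theorem}[Segal-Halevi and Hassidim]
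\label{thm:submodular}
With $M$ options and submodular utilities, no DSIC mechanism has a competitive ratio above $1/H_M$.
\end{theorem}
\begin{proof}
Take $s_i=Li$ with $L>0$. The vectors $s$ and $-2s$ have constant increments. The increments of $b^k$ are $1-L/s_k,\,-L/s_k,\dots,\,-L/s_k$. So all these vectors are submodular, and Lemma~\ref{lem:main} applies. The sum in the lemma is $\frac12+\dots+\frac1M+1=H_M$, so $(\alpha-1/L)H_M\leq1$. Now let $L\to\infty$.
\end{proof}

\section{Bilateral Trade}
\label{sec:bilateral}
To recover the market results of \citet{sh17}, it remains to check that the utility vectors of the abstract model arise from valuations. A DSIC mechanism for the market then induces one for the abstract model, with at least the same competitive ratio.

\begin{corollary}
\label{cor:multiunit}
In the multi-unit market of Example~\ref{exm:multiunit}, with any fixed price, no DSIC mechanism has a competitive ratio above $1/M$. If both valuations are restricted to be submodular, none has a ratio above $1/H_M$.
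\end{corollary}
\begin{proof}
The valuations $\beta_j=pj+b_j$ and $\sigma_j=pj+s_{M-j}-s_M$ induce the utility vectors $b$ and $s$, and they are submodular whenever $b$ and $s$ are. The claims now follow from Theorems~\ref{thm:general} and~\ref{thm:submodular}.
\end{proof}

\begin{corollary}
\label{cor:unitdemand}
In the unit-demand market of Example~\ref{exm:unitdemand}, with any fixed prices, no DSIC mechanism has a competitive ratio above $1/M$, even if the seller is known to be additive.
\end{corollary}
\begin{proof}
The values $\beta_i=p_i+b_i$ and the additive valuation with $\sigma(\{i\})=p_i-s_i$ induce $b$ and $s$. The claim follows from Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}
If the prices are positive, both corollaries remain true when valuations must be nonnegative and monotone. For each $L$, Lemma~\ref{lem:main} involves finitely many vectors. After multiplying them all by a small enough $\delta>0$, the valuations displayed above are nonnegative and monotone. The lemma can then be applied to the mechanism $(b,s)\mapsto r(\delta b,\delta s)$, which is DSIC and $\alpha$-competitive on these finitely many vectors.
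\end{remark}

\section{Conclusion}
The bounds $1/M$ and $1/H_M$ are two evaluations of the inequality in Lemma~\ref{lem:main}. Its proof never lets the seller deviate. Both bounds therefore hold even for mechanisms that are told the seller's true utilities and have to be truthful only for the buyer.

The argument has two limitations, which correspond to questions raised by \citet{sh17}.

1. It uses the absence of payments beyond the fixed prices to bound the buyer's gain by $1$. It does not cover mechanisms that may make additional transfers subject to having no deficit.

2. It needs the vectors $b^k$ to be admissible. For other classes of valuations, such as gross substitutes over bundles of distinct goods, one would have to find a seller vector whose associated buyer vectors stay in the class. We have not determined the best ratio for such classes.

\end{document}
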